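\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title{A Short Proof of Near Optimality of Finite Window Policies in Decentralized Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the agents of a team pool their data periodically, the shared record grows without bound. Mrani-Zentar and Y\"uksel showed, for standard Borel spaces, that a sliding window of this record suffices for near optimality if the predictor is stable in expected total variation. Their analysis rests on a centralized reduction, its weak-Feller regularity, and two separate stability criteria. We give a short self-contained proof with the same constants and with no continuity or compactness hypotheses. One telescoping sum yields both the reduction and the error bounds. One estimate for the Hellinger affinity replaces both stability criteria, and shows that a positive Dobrushin coefficient of the transition kernel is already sufficient.
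\end{abstract}

\begin{IEEEkeywords}
Stochastic teams, periodic information sharing, finite memory, predictor stability
\end{IEEEkeywords}

\section{Introduction and Problem Description}

In a stochastic team, several agents minimize a common cost while acting on different information. Sharing information makes dynamic programming possible, but an implementable policy must eventually discard old data. The main theorem of Mrani-Zentar and Y\"uksel \cite{MY} bounds the cost of doing so. This paper gives a simpler proof of it.

There are $N$ agents. The state space $\mathbb X$ and the measurement spaces $\mathbb Y^i$ are standard Borel, and the action spaces $\mathbb U^i$ are finite. Write $y_t\in\mathbb Y=\prod_i\mathbb Y^i$ and $u_t\in\mathbb U=\prod_i\mathbb U^i$ for the joint measurement and action. The variables are generated in the order $x_t,y_t,u_t,x_{t+1}$. Conditionally on all earlier variables,
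\[
y_t\sim Q(dy|x_t)=h(x_t,y)\psi(dy),\qquad x_{t+1}\sim\mathcal T(\cdot|x_t,u_t),
\]
where $\psi$ is a probability measure and $h\ge0$ is Borel. Finite action spaces and a dominated channel are also the standing assumptions of \cite[Section II-B]{MY}. The cost $c:\mathbb X\times\mathbb U\to\mathbb R$ is bounded and Borel, and $\beta\in(0,1)$ is the discount factor.

\subsection{Information structures}

Fix a sharing period $K\ge1$ and a window length $M\ge1$. The data of period $q$, and the window preceding that period, are
\[
o_q=(y_t,u_t)_{qK\le t<(q+1)K}\in\mathbb O:=(\mathbb Y\times\mathbb U)^K,\qquad w_q=(o_{q-M},\dots,o_{q-1}).
\]
As in \cite{MY}, at time $0$ the agents share $z_0=(\pi_{-M},w_0)$, which consists of a prior for $x_{-MK}$ and an initial window. We allow $z_0$ to be fixed or random. Given $z_0$, the state $x_0$ has the law $\pi_0$ computed from $z_0$ by Bayes' rule (Section \ref{prelim}).

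The common information in period $q$ is $I_q^C=(z_0,o_0,\dots,o_{q-1})$. Under a \emph{policy} $\gamma$, the action $u_t^i$ at a time $t$ in period $q$ is a Borel function of $I_q^C$ and the private data $(y^i_{[qK,t]},u^i_{[qK,t-1]})$. This is $K$-step periodic sharing; $K=1$ gives one-step delayed sharing. The cost of a policy and the optimal cost are
\[
J(z_0,\gamma)=E^\gamma\Big[\sum_{t\ge0}\beta^tc(x_t,u_t)\,\Big|\,z_0\Big],\qquad J(z_0)=\inf_\gamma J(z_0,\gamma).
\]

A \emph{prescription} is a list of Borel maps from private data to actions, one for each agent and each time in a period. The set of prescriptions is $\mathbb A$. Fixing the argument $I_q^C$ in a policy leaves a prescription $a_q$. If $s_q$ is a function of $I_q^C$, we call a policy \emph{stationary in $s_q$} when $a_q$ is the same function of $s_q$ for every $q$.

\subsection{Literature Review and Contributions}

The theorem we prove is \cite[Theorems III.8 and III.9]{MY}, which extends the single-agent result of Kara and Y\"uksel \cite{KY}. The proof in \cite{MY} begins with the common information reduction \cite{Ooi,NMT}, developed for Borel spaces in \cite{MYred} with the Young topology on prescriptions. It then builds a second Markov decision process (MDP) on pairs of a delayed predictor and a window. This MDP is required to be weak-Feller, which is verified under compactness and continuity hypotheses. Two recursive comparisons of Bellman equations give the bounds. Predictor stability is checked in two ways, by Dobrushin coefficients following \cite{McY}, and by the Hilbert metric following \cite{LO}.

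Our proof of the bounds uses the classical telescoping sum behind the simulation and performance difference lemmas \cite{KS,KL}. Our compressions are a form of approximate information state \cite{AIS}. Liu and Zhang \cite{LZ} obtained bounds in terms of expected compression errors for shared information, with finite spaces and a finite horizon. The simplification here is that the same sum, applied to the exact predictor, also proves the centralized reduction. Countably many prescriptions suffice, so policies can be selected in the elementary way familiar from countable action spaces \cite{Bl}. Neither the weak-Feller theory nor a measurable selection theorem is needed.

Our stability proof combines two known facts, both reproved below. The squared Hellinger affinity, or fidelity, is a submartingale under Bayes updates; this is the classical case of a theorem of Rouchon \cite{Ro}. The Dobrushin coefficient controls the contraction of every $f$-divergence \cite{Co,DLM}, and we follow the usual proof by an integral representation. Boyen and Koller \cite{BK} combined the corresponding facts for relative entropy. The affinity has the advantage of being bounded, so the resulting estimate is uniform over the priors. We have not found that estimate in the literature.

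\subsection{Statements of Main Results}

\begin{itemize}
\item[(i)] \textbf{Approximations.} Theorem \ref{main} gives the value and performance bounds of \cite[Theorems III.8 and III.9]{MY}. The constants are the same, and the stability term is still a supremum over stationary policies only. The weak-Feller assumption and the absolute continuity condition on the priors are removed.
\item[(ii)] \textbf{Predictor stability.} Theorem \ref{stab} gives exponential stability whenever $\mathcal T$ has a positive Dobrushin coefficient. This condition follows from either of the conditions in \cite[Theorems III.11 and III.15]{MY}. Corollary \ref{cor} is the resulting explicit performance bound.
\end{itemize}
The Q-learning results of \cite{MY} are not treated here.

\subsection{Notation and Preliminaries}\label{prelim}

Put $\tilde\beta=\beta^K$ and $B=\|c\|_\infty/(1-\beta)$. The set of probability measures on $\mathbb X$ is $\mathcal P(\mathbb X)$. The total variation norm is $\|\sigma\|=\sup_{|f|\le1}|\int f\,d\sigma|$, and $\mu\wedge\nu$ is the largest measure below both $\mu$ and $\nu$. The Dobrushin coefficient of a kernel $R$ is $\delta(R)=1-\frac12\sup_{x,x'}\|R(\cdot|x)-R(\cdot|x')\|$. We use the standard inequality
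\begin{equation}\label{dob}
\|\mu R-\nu R\|\le(1-\delta(R))\|\mu-\nu\|
\end{equation}
for finite measures $\mu,\nu$ of equal mass. Write $\mathcal T_u=\mathcal T(\cdot|\cdot,u)$ and $\delta=\min_u\delta(\mathcal T_u)$.

\subsubsection{The predictor}
For $\mu\in\mathcal P(\mathbb X)$ let
\[
p_\mu(y)=\int h(x,y)\mu(dx),\qquad \mu^y(dx)=\frac{h(x,y)\mu(dx)}{p_\mu(y)},\qquad F(\mu,y,u)=\mu^y\mathcal T_u.
\]
We set $\mu^y=\mu$ when $p_\mu(y)\notin(0,\infty)$; any Borel convention would do. Let $G(\mu,\cdot)$ denote the result of iterating $F$ from $\mu$ along a finite string of pairs $(y,u)$. Define $\pi_{q+1}=G(\pi_q,o_q)$ for $q\ge-M$. Thus $\pi_q=G(\pi_{q-M},w_q)$ for $q\ge0$.

Let $P_\mu^a$ be the law of one period started from $x_0\sim\mu$ under the prescription $a$. Under any policy, $u_t$ is a function of $(z_0,y_{[0,t]})$ and so carries no further information about $x_t$. By Bayes' rule and induction, the iterates of $F$ are therefore the conditional laws of $x_t$ given $(z_0,y_{[0,t-1]},u_{[0,t-1]})$. In particular,
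\begin{equation}\tag{P}\label{P}
\text{given $I_q^C$, the states, measurements and actions of period $q$ have law $P_{\pi_q}^{a_q}$.}
\end{equation}

\subsubsection{The cost of one period}
For Borel $v:\mathbb O\to[-B,B]$ let
\[
H(\mu,a,v)=E_\mu^a\Big[\sum_{t=0}^{K-1}\beta^tc(x_t,u_t)+\tilde\beta v(o_0)\Big].
\]
The bracket is bounded by $(1-\tilde\beta)B+\tilde\beta B=B$. Conditioning on $x_0$ shows that $H(\mu,a,v)$ is the $\mu$-integral of a function that is bounded by $B$ and does not depend on $\mu$. Hence
\begin{equation}\label{lip}
|H(\mu,a,v)|\le B,\qquad |H(\mu,a,v)-H(\nu,a,v)|\le B\|\mu-\nu\|.
\end{equation}

\section{Supporting Results: Dynamic Programming with Compressed Common Information}

\begin{definition}
A \emph{compression} consists of a standard Borel space $\mathbb S$, a Borel update $(s,o)\mapsto s\circ o$ from $\mathbb S\times\mathbb O$ to $\mathbb S$, a Borel map $b:\mathbb S\to\mathcal P(\mathbb X)$, and an initial value $s_0$ that is a Borel function of $z_0$. We set $s_{q+1}=s_q\circ o_q$.
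\end{definition}

Here $s_q$ is what the team remembers, and $b(s_q)$ is its substitute for $\pi_q$.

\begin{lemma}\label{bell}
For every compression there is a Borel function $V:\mathbb S\to[-B,B]$ such that
\begin{equation}\label{dp}
V(s)=\inf_{a\in\mathbb A}H\big(b(s),a,V(s\circ\cdot)\big).
\end{equation}
For every $\epsilon>0$, some policy stationary in $s_q$ is \emph{$\epsilon$-greedy}, meaning that $a_q$ always attains the infimum at $s=s_q$ to within $(1-\tilde\beta)\epsilon$.
\end{lemma}

\noindent\textbf{Proof.} A prescription $a$ determines the actions of a period as a Borel function $\mathbf u^a:\mathbb Y^K\to\mathbb U^K$ of its measurements. By Fubini's theorem, $H(\mu,a,v)=\int k(\mathbf y,\mathbf u^a(\mathbf y))\,\psi^{\otimes K}(d\mathbf y)$, where
\[
k(\mathbf y,\mathbf u)=E\Big[\Big(\sum_{t<K}\beta^tc(x_t,u_t)+\tilde\beta v(\mathbf y,\mathbf u)\Big)\prod_{t<K}h(x_t,y_t)\Big].
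\]
This expectation is over the chain $x_0\sim\mu$, $x_{t+1}\sim\mathcal T(\cdot|x_t,u_t)$, with $\mathbf y$ and $\mathbf u$ fixed. The finitely many functions $k(\cdot,\mathbf u)$ are integrable, so $H(\mu,\cdot,v)$ is continuous for the pseudometric $d(a,a')=\psi^{\otimes K}(\mathbf u^a\ne\mathbf u^{a'})$. Since $\mathbb U^K$ is finite and $L^1(\psi^{\otimes K})$ is separable, $\mathbb A$ contains a $d$-dense sequence. The infimum in \eqref{dp} can be taken along this one sequence, whatever $s$ and $V$ are.

The right side of \eqref{dp} therefore maps the Borel functions bounded by $B$ into themselves. It is a $\tilde\beta$-contraction in the supremum norm, and so has a fixed point. For the policy, choose the first member of the sequence that is within $(1-\tilde\beta)\epsilon$ of the infimum. \qed

\begin{lemma}\label{tele}
Given a compression, let $V$ be as in Lemma \ref{bell} and put
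\[
\Delta^\gamma(z_0)=B\sum_{q\ge0}\tilde\beta^qE^\gamma\big[\|\pi_q-b(s_q)\|\,\big|\,z_0\big].
\]
Then $J(z_0,\gamma)\ge V(s_0)-\Delta^\gamma(z_0)$ for every policy $\gamma$. If $\gamma$ is $\epsilon$-greedy with $\epsilon\ge0$, then also $J(z_0,\gamma)\le V(s_0)+\Delta^\gamma(z_0)+\epsilon$.
\end{lemma}

\noindent\textbf{Proof.} Since $V$ is bounded, telescoping gives
\[
\sum_{t\ge0}\beta^tc(x_t,u_t)-V(s_0)=\sum_{q\ge0}\tilde\beta^q\Big[\sum_{r<K}\beta^rc(x_{qK+r},u_{qK+r})+\tilde\beta V(s_q\circ o_q)-V(s_q)\Big].
\]
By \eqref{P}, the conditional expectation of the $q$th bracket given $I_q^C$ is $H(\pi_q,a_q,V(s_q\circ\cdot))-V(s_q)$. By \eqref{lip}, replacing $\pi_q$ with $b(s_q)$ changes this by at most $B\|\pi_q-b(s_q)\|$. After the replacement it is nonnegative by \eqref{dp}, and it is at most $(1-\tilde\beta)\epsilon$ if $\gamma$ is $\epsilon$-greedy. Take expectations given $z_0$ and sum over $q$. \qed

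\section{Sliding Windows of Common Information and Their Near Optimality}

\subsection{The window model and the error bounds}

Fix any $\pi^*\in\mathcal P(\mathbb X)$, and let $\hat\pi_q=G(\pi^*,w_q)$ be the predictor computed from the window alone. The \emph{window model} is the original problem with one change: at the start of each period $q$, the state $x_{qK}$ is drawn afresh from $\hat\pi_q$. This is the approximate MDP of \cite{MY}. Its state is $w_q$, its action is $a_q$, its stage cost is $H(\hat\pi_q,a_q,0)$, and the next block of data is drawn under $P_{\hat\pi_q}^{a_q}$. Let $J_W(w_0)$ be its optimal cost. A \emph{window policy} is a policy stationary in $w_q$.

Let $\Gamma_S$ be the set of policies stationary in $z_q=(\pi_{q-M},w_q)$. With expectations taken in the original system, define
\[
L_q=\sup_{\gamma\in\Gamma_S}E^\gamma\big\|G(\pi_{q-M},w_q)-G(\pi^*,w_q)\big\|,\qquad
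\Lambda=\frac{\|c\|_\infty}{1-\beta}\sum_{q\ge0}\tilde\beta^qL_q.
\]

\begin{theorem}\label{main}
For every law of $z_0$, including a point mass, the following hold.
\begin{itemize}
\item[(i)] $E|J(z_0)-J_W(w_0)|\le\Lambda$.
\item[(ii)] If a window policy $\gamma^*$ is optimal for the window model, then $E[J(z_0,\gamma^*)-J(z_0)]\le2\Lambda$. Even if no optimal policy exists, for every $\eta>0$ some window policy satisfies this bound with $2\Lambda+\eta$.
\item[(iii)] If $L_q\to0$ as $M\to\infty$ for each $q$, then $\Lambda\to0$. Window policies are then near optimal for large $M$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.} We apply Lemmas \ref{bell} and \ref{tele} to two compressions.

First take $\mathbb S=\mathcal P(\mathbb X)$, $s\circ o=G(s,o)$, $b(s)=s$ and $s_0=\pi_0$. Then $b(s_q)=\pi_q$, so $\Delta^\gamma=0$ for every $\gamma$. The lemmas give $J(z_0)=V(\pi_0)$. For each $\epsilon>0$ they also give a policy $\gamma^\epsilon$, stationary in $\pi_q$, with $J(\cdot,\gamma^\epsilon)\le J+\epsilon$. Since $\pi_q$ is a function of $z_q$, we have $\gamma^\epsilon\in\Gamma_S$.

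Next take $\mathbb S=\mathbb O^M$, $s_q=w_q$ and $b(w)=G(\pi^*,w)$, where the update drops the oldest block and appends the new one. From now on $V$ and $\Delta$ refer to this compression. The proof of Lemma \ref{tele} uses the dynamics only through \eqref{P}, and the window model satisfies \eqref{P} with $b(w_q)$ in place of $\pi_q$. In that model the error term again vanishes, so $V=J_W$. An optimal window policy has cost function $V$ in that model, and conditioning on the first period shows that it is $0$-greedy.

Now let $\gamma^*$ be any $\eta$-greedy window policy, with $\eta\ge0$. In the original system, Lemma \ref{tele} applied to $\gamma^\epsilon$ and to $\gamma^*$ gives
\begin{equation}\label{chain}
J_W(w_0)-\Delta^{\gamma^\epsilon}(z_0)-\epsilon\ \le\ J(z_0)\ \le\ J(z_0,\gamma^*)\ \le\ J_W(w_0)+\Delta^{\gamma^*}(z_0)+\eta.
\end{equation}
Both policies lie in $\Gamma_S$, and $E\Delta^\gamma(z_0)\le\Lambda$ for every $\gamma\in\Gamma_S$. Taking expectations and letting $\epsilon\to0$ proves (ii).

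With $\eta=\epsilon$, \eqref{chain} gives $|J-J_W|\le D+\epsilon$, where $D=\max(\Delta^{\gamma^\epsilon},\Delta^{\gamma^*})$. This proves (i) for fixed $z_0$. For random $z_0$ we must check that $ED(z_0)\le\Lambda$. By \eqref{P}, $(z_q)$ is a time-homogeneous Markov chain under each $\gamma\in\Gamma_S$, so
\[
\Delta^\gamma(z_0)=B\|\pi_0-\hat\pi_0\|+\tilde\beta E^\gamma[\Delta^\gamma(z_1)|z_0].
\]
Let $\bar\gamma\in\Gamma_S$ follow, at each state $z$, whichever of the two policies attains $D(z)$, with ties going to $\gamma^*$. Then $D(z_0)\le B\|\pi_0-\hat\pi_0\|+\tilde\beta E^{\bar\gamma}[D(z_1)|z_0]$. Iterating gives $D\le\Delta^{\bar\gamma}$, and (i) follows.

Finally, (iii) follows by dominated convergence, since $L_q\le2$. \qed

\subsection{Predictor stability via the Hellinger affinity}

Let $\mu,\nu\in\mathcal P(\mathbb X)$ have densities $m,n$ with respect to a common measure $\lambda$. Their affinity $\rho(\mu,\nu)=\int\sqrt{mn}\,d\lambda\in[0,1]$ does not depend on $\lambda$. Put $\Phi=1-\rho^2$. The Cauchy--Schwarz inequality, applied to $|m-n|=|\sqrt m-\sqrt n|(\sqrt m+\sqrt n)$, gives
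\begin{equation}\label{tv}
\|\mu-\nu\|\le2\sqrt{\Phi(\mu,\nu)}.
\end{equation}
A Bayes update can increase the expected total variation distance \cite[Example 3.3]{McY}. We work with $\Phi$ because a Bayes update cannot increase its expectation.

\begin{lemma}\label{aff}
For all $\mu,\nu\in\mathcal P(\mathbb X)$ and $u\in\mathbb U$,
\[
\text{(a)}\quad\int\Phi(\mu^y,\nu^y)\,p_\mu(y)\psi(dy)\le\Phi(\mu,\nu),\qquad
\text{(b)}\quad\Phi(\mu\mathcal T_u,\nu\mathcal T_u)\le(1-\delta^2)\Phi(\mu,\nu).
\]
\end{lemma}

\noindent\textbf{Proof.} (a) For $\psi$-almost every $y$ we have $\int h(\cdot,y)\sqrt{mn}\,d\lambda=\sqrt{p_\mu(y)p_\nu(y)}\,\rho(\mu^y,\nu^y)$; both sides vanish if either normalizer does. Integrating in $y$ and applying Cauchy--Schwarz with $\int p_\nu\,d\psi=1$ gives
\[
\rho(\mu,\nu)^2=\Big(\int\sqrt{p_\mu p_\nu}\,\rho(\mu^y,\nu^y)\,d\psi\Big)^2\le\int\rho(\mu^y,\nu^y)^2\,p_\mu\,d\psi.
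\]

(b) Fix $\tau>0$ and put $r=\|\mu\wedge\tau\nu\|$. Remove the common part $\mu\wedge\tau\nu$ from both $\mu$ and $\tau\nu$. Scale the heavier remainder down to the mass $\ell=\min(1,\tau)-r$ of the lighter one. By \eqref{dob}, the images of these two measures under $\mathcal T_u$ are at distance at most $2\ell(1-\delta)$, so they share mass at least $\delta\ell$. Adding back the image of the common part gives
\[
\|\mu\mathcal T_u\wedge\tau\nu\mathcal T_u\|\ge r+\delta\ell=\delta\min(1,\tau)+(1-\delta)\|\mu\wedge\tau\nu\|.
\]
Integrate this using the identity $\sqrt{mn}=\frac14\int_0^\infty\min(m,\tau n)\,\tau^{-3/2}d\tau$ for $m,n\ge0$. With $\rho=\rho(\mu,\nu)$, the result is $\rho(\mu\mathcal T_u,\nu\mathcal T_u)\ge\delta+(1-\delta)\rho$. Therefore
\[
\Phi(\mu\mathcal T_u,\nu\mathcal T_u)\le(1-\delta)(1-\rho)\big(1+\delta+(1-\delta)\rho\big)\le(1-\delta^2)(1-\rho^2).
\]
\qed

\begin{theorem}\label{stab}
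Let $\mu_0,\nu_0\in\mathcal P(\mathbb X)$ be arbitrary. Suppose that $x_0\sim\mu_0$ and that each $u_t$ is a Borel function of $y_{[0,t]}$. Put $\mu_{t+1}=F(\mu_t,y_t,u_t)$ and $\nu_{t+1}=F(\nu_t,y_t,u_t)$. Then, for every $t\ge1$,
\[
E\|\mu_t-\nu_t\|\le2(1-\delta^2)^{t/2}.
\]
\end{theorem}

\noindent\textbf{Proof.} Given $y_{[0,t-1]}$, the measurement $y_t$ has density $p_{\mu_t}$. Apply Lemma \ref{aff}(b) to each realization of $(y_t,u_t)$, and then apply Lemma \ref{aff}(a). This gives $E\Phi(\mu_{t+1},\nu_{t+1})\le(1-\delta^2)E\Phi(\mu_t,\nu_t)$. Since $\Phi\le1$, the claim follows from \eqref{tv} and Jensen's inequality. \qed

\begin{remark}\label{compare}
Both stability conditions of \cite{MY} imply $\delta>0$. The Hilbert metric condition includes bounds $\epsilon_u\lambda\le\mathcal T(\cdot|x,u)\le\lambda/\epsilon_u$ for some measure $\lambda$ and constants $\epsilon_u>0$. These give $\delta\ge\min_u\epsilon_u^2$. The other condition is $\alpha:=(2-\delta(Q))(1-\delta)<1$, which fails when $\delta=0$.

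The rate $\alpha$ is sometimes the better one, so we include the argument of \cite{McY} in condensed form. For $\psi$-almost every $y$,
\[
p_\mu(y)(\mu^y-\nu^y)=h(\cdot,y)(\mu-\nu)+\big(p_\nu(y)-p_\mu(y)\big)\nu^y.
\]
Taking norms and integrating gives $\int\|\mu^y-\nu^y\|\,p_\mu\,d\psi\le\|\mu-\nu\|+\|\mu Q-\nu Q\|$. Applying \eqref{dob} to $Q$ and to $\mathcal T_u$ yields $E\|\mu_{t+1}-\nu_{t+1}\|\le\alpha E\|\mu_t-\nu_t\|$.
\end{remark}

\begin{corollary}\label{cor}
Suppose that $\delta>0$ and that $w_0$ is generated by running the system from $x_{-MK}\sim\pi_{-M}$ under any policy. Put $\kappa=\min\{\sqrt{1-\delta^2},\alpha\}<1$. Then $L_q\le2\kappa^{MK}$ for every $q\ge0$. Every window policy $\gamma^*$ that is optimal for the window model satisfies
\[
E[J(z_0,\gamma^*)-J(z_0)]\le\frac{4\|c\|_\infty}{(1-\beta)(1-\beta^K)}\,\kappa^{MK}.
\]
For every $\eta>0$ there is a window policy that satisfies this bound with $\eta$ added.
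\end{corollary}

\noindent\textbf{Proof.} Condition on $\pi_{-M}$ and on all data before time $(q-M)K$. The state at that time has law $\pi_{q-M}$, and each later action is a function of the measurements made since then. Apply Theorem \ref{stab} and Remark \ref{compare} with $\mu_0=\pi_{q-M}$, $\nu_0=\pi^*$ and $t=MK$. This bounds $L_q$, and Theorem \ref{main}(ii) gives the rest. \qed

\section{Conclusion}

Near optimality of finite window policies follows from one telescoping inequality, applied to the exact predictor and to the window. No continuity of the kernels or of the cost is involved. The loss decays exponentially in the window length whenever $\delta>0$. For example, this covers $x_{t+1}=f(x_t,u_t)+v_t$ with $f$ bounded and Borel, i.i.d.\ Gaussian noise of any positive variance, and any dominated measurement channel.

\end{document}
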